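\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand\E{\mathbb{E}}
\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cC{\mathcal{C}}
\newcommand\cS{\mathcal{S}}
\newcommand\cW{\mathcal{W}}
\newcommand\opt{\mathrm{opt}}
\newcommand\iso{\mathrm{iso}}

\title{The price of multi-group transductive learning\\ against isolated learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bergam, Deng, and Hsu proved that serving $k$ groups at once can multiply the leave-one-out error on $n$ points by $\Theta(\min\{k,\sqrt n\})$. Their benchmark for a group may read labels outside that group, and their hard instance carries no penalty if it may not. We ask how far their lower bound extends to benchmarks that see only their own group's data. We construct a hierarchical family of groups on which the penalty is still $\Omega(\min\{\sqrt k,n^{1/3}\})$, and we prove a matching upper bound for every family of at most $2^{n^{1/3}}$ groups. When all groups are equally hard, the worst-case penalty falls to between $\Omega(\log k/\log\log k)$ and $O(\log k)$, although it can still be $\Omega(n^{1/4})$.
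\end{abstract}

\section{Introduction}

Multi-group learning asks for one predictor that is accurate on each of many overlapping subpopulations \citep{blum2020,rothblum2021,tosh2022}. A basic requirement is that no group should do much better by leaving and training on its own data. For disjoint groups, separate training meets this requirement \citep{dwork2018}. For overlapping groups and i.i.d.\ data, one can train a predictor for each group and combine them, at a cost logarithmic in the number of groups \citep{tosh2022,ardeshir2026,okoroafor2026}.

\citet{bergam2026price} found a much larger cost in leave-one-out transductive learning. With $k$ groups and $n$ points, the error on some group may have to exceed that group's optimum by a factor of order $\min\{k,\sqrt n\}$. They interpret this optimum as the error of the group in isolation. Formally, it is attained by a learner that is \emph{scored} on one group but \emph{trained} on all the labels, and their construction depends on the outside labels. A learner confined to one of their groups can do no better than guess (Proposition~\ref{prop:old}). So their theorem leaves open whether any penalty is needed to match what the groups can achieve on their own.

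We call a learner that sees only one group's labels \emph{isolated}, and we call the penalty relative to such learners the \emph{isolated price}. We show (in Section~\ref{sec:lb}) that the isolated price can be $\Omega(\min\{\sqrt k,n^{1/3}\})$, even if the groups are just the whole population and the cells of a partition. We then show (in Section~\ref{sec:ub}) that no family of at most $2^{n^{1/3}}$ groups, however they overlap, has a price of larger order. Polynomial growth in $k$ requires groups of very different difficulty: for equally hard groups the worst-case price is logarithmic in $k$, up to a factor $\log\log k$. Table~\ref{tab:summary} lists the bounds.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Benchmark} & \textbf{Price lower bound} & \textbf{Price upper bound}\\
\midrule
Sees all labels & $\Omega(\min\{k,\sqrt n\})$ & $O(\min\{k,\sqrt n\})$\\
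Isolated & $\Omega(\min\{\sqrt k,n^{1/3}\})$ {\scriptsize[Thm.~\ref{thm:lb}]} & $O(\min\{\sqrt k,n^{1/3}\}+\log k)$ {\scriptsize[Thm.~\ref{thm:ub}]}\\
Isolated, all equal & $\Omega(\min\{\frac{\log k}{\log\log k},n^{1/4}\})$ {\scriptsize[Thm.~\ref{thm:equal}]} & $O(\log k)$ {\scriptsize[Thm.~\ref{thm:log}]}\\
Isolated, all equal to one & $\Omega(\frac{\log k}{\log\log k})$ if $n\ge k$ {\scriptsize[Thm.~\ref{thm:tree}]} & $O(\log k)$ {\scriptsize[Thm.~\ref{thm:log}]}\\
\bottomrule
\end{tabular}
\caption{Worst-case price with $n$ points and at most $k$ groups. The first row is due to \citet{bergam2026price}. The last two rows restrict the optimal mistake bounds of the isolated learners.}
\label{tab:summary}
\end{table}

\section{Background on multi-group transductive learning}
\label{sec:background}

We identify the $n$ unlabeled points with $[n]=\{1,\dots,n\}$. A concept class is a non-empty set $\cC\subseteq\{0,1\}^n$, and $\cS$ is a family of $k$ subsets of $[n]$, called groups. Both are known to the learner. Nature picks $y\in\cC$, and a test point $i$ is drawn uniformly. The learner sees $i$ and $(y_j)_{j\ne i}$ and outputs a possibly random prediction $\hat y_i\in\{0,1\}$. Its expected number of mistakes on a group $S$ is
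\[
  M_S(y)=\sum_{i\in S}\Pr[\hat y_i\ne y_i],
\]
where the probability is over the learner's randomness. The transductive error rate on $S$ is $M_S(y)/n$.

\paragraph{One-inclusion graphs.}
The one-inclusion graph $G(\cC)$ of \citet{haussler1994} has vertex set $\cC$, with an edge between two labelings whenever they differ at exactly one point. If $y$ and $y'$ differ only at $i$, the learner has the same view of both when tested on $i$. Hence
\begin{equation}
  \label{eq:edge}
  \Pr[\text{mistake at $i$ under $y$}]+\Pr[\text{mistake at $i$ under $y'$}]=1 .
\end{equation}
A deterministic learner thus \emph{charges} each edge to the endpoint at which it errs. Conversely, every way of charging the edges (that is, every orientation) is realized by a learner that makes no other mistakes, since a label with no corresponding edge is determined by the remaining labels.

Summing \eqref{eq:edge} over the edges shows that, under any learner, some vertex has at least $|E|/|V|$ expected mistakes on its incident edges, where $G(\cC)=(V,E)$. We call $|E|/|V|$ the \emph{density}. A bipartite graph with all degrees equal to $p$ on one side and $q$ on the other has density $pq/(p+q)$.

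\paragraph{Known bounds on the price.}
Let $\opt_S$ be the minimum of $\max_{y\in\cC}M_S(y)$ over deterministic learners. \citet{bergam2026price} define the price as the least $\rho$ for which some randomized learner has $M_S(y)\le\rho\cdot\opt_S$ for all $S\in\cS$ and $y\in\cC$. They prove that it never exceeds $\min\{k,2\sqrt n\}$, and that it can be as large as $(k-1)/2$ when $k\geq3$ and $\binom k2\le n$.

\section{Isolated learners and one-inclusion graphs of restrictions}
\label{sec:isolated}

An \emph{isolated learner for $S$} is a deterministic learner for the restricted class $\cC|_S\subseteq\{0,1\}^S$. It predicts $y_i$, for $i\in S$, from the other labels in $S$. Let $\iso_S$ be the least worst-case number of mistakes of such a learner. Equivalently, $\iso_S$ is the least maximum out-degree of an orientation of $G(\cC|_S)$. We have
\[
  \opt_S\le\iso_S\le\operatorname{VC}(\cC|_S),
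\]
where the second inequality is due to \citet{haussler1994}. If $\iso_S=0$, then no edge of $G(\cC)$ changes a label in $S$, and any learner can be made perfect on $S$ at no cost elsewhere. We discard such groups and assume $\iso_S\ge1$ throughout.

\paragraph{Isolated price.}
The \emph{isolated price} of $(\cC,\cS)$ is
\[
  \min_{\text{randomized learners}}\ \max_{S\in\cS}\ \frac{\max_{y\in\cC}M_S(y)}{\iso_S}.
\]
Only the benchmark has changed: the multi-group learner still sees all $n-1$ training labels. The isolated price is at most the price from Section~\ref{sec:background}, so a lower bound on it is the stronger statement.

Consider first the instance of \citet[Theorem~1]{bergam2026price}. Its points are the edges of the complete graph on $[k]$, so a labeling is a subgraph. The class consists of the subgraphs whose set of odd-degree vertices is either empty or $\{j,k\}$ for some $j<k$. The group $S_i$ is the set of edges at vertex $i$, and $\opt_{S_i}=1$.

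\begin{proposition}
\label{prop:old}
In this instance, $\cC|_{S_i}=\{0,1\}^{S_i}$ for every $i$, and the isolated price is at most one.
\end{proposition}

\begin{proof}
Take any $F\subseteq S_i$. Choose a permitted set $O$ of odd-degree vertices that contains $i$ if and only if $|F|$ is odd. The symmetric difference between $O$ and the odd-degree vertices of $F$ has even size and omits $i$. Adding a perfect matching on that set to $F$ gives a member of $\cC$ that agrees with $F$ on $S_i$. So $G(\cC|_{S_i})$ is a cube of dimension $k-1$, and $\iso_{S_i}\ge(k-1)/2$. Predicting with a fair coin gives $(k-1)/2$ expected mistakes on every group.
\end{proof}

\section{Lower bounds on the isolated price}
\label{sec:lb}

\subsection{Hierarchical groups}

Our main construction is the following.

\begin{theorem}
\label{thm:lb}
For all integers $m\ge2$ and $r\ge1$, there is a class on $n=m^2(rm+r-1)$ points and a family of $k=m^2+1$ groups, consisting of $S_0=[n]$ and a partition $S_1,\dots,S_{m^2}$ of $[n]$, with these properties:
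\begin{itemize}
  \item $rm/2\le\iso_{S_0}\le rm$, and $r/2\le\iso_{S_b}\le r$ for all $b\ge1$.
  \item For every randomized learner, there are $y\in\cC$ and $S\in\cS$ with $M_S(y)\ge\frac m2\,\iso_S$.
\end{itemize}
\end{theorem}

With $r=1$, the isolated price is at least $\sqrt{k-1}/2=n^{1/3}/2$. Letting $r$ grow with $k$ fixed rules out every guarantee of the form $M_S(y)\le c\cdot\iso_S+g(k)$ with $c<\sqrt{k-1}/2$, whatever the function $g$.

The points form a table, and the groups $S_1,\dots,S_{m^2}$ are its rows. Each row is mostly zeros, so a row on its own does well by always predicting zero. The whole table knows that at most one row is missing a one, so it does well by filling every row up to its quota. These two rules disagree on every edge of the one-inclusion graph, and no compromise is acceptable to both kinds of group.

Formally, the table has $m^2$ rows of $rm+r-1$ points each. A labeling is \emph{full} if every row has exactly $r$ ones. It is \emph{short} if one row, the \emph{short row}, has $r-1$ ones and all other rows have $r$. Let $\cB_{m,r}$ be the class of all full and short labelings.

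\begin{lemma}
\label{lem:tradeoff}
The graph $G(\cB_{m,r})$ is bipartite, with degree $rm^2$ at full labelings and degree $rm$ at short ones. Given a learner for $\cB_{m,r}$, let $\alpha$ be its expected number of mistakes on a uniformly random full labeling. Let $\beta$ be its expected number of mistakes within the short row of a uniformly random short labeling. Then
\[
  \frac{\alpha}{rm^2}+\frac{\beta}{rm}\ge1 .
\]
\end{lemma}

\begin{proof}
Labelings of the same kind have the same number of ones, so they are not adjacent. The neighbors of a full labeling arise by deleting any of its $rm^2$ ones. The neighbors of a short labeling arise by changing any of the $rm$ zeros in its short row.

If $e$ is the number of edges, there are therefore $e/(rm^2)$ full labelings and $e/(rm)$ short ones. Summing \eqref{eq:edge} over all edges gives $\alpha\cdot e/(rm^2)+\beta\cdot e/(rm)\ge e$.
\end{proof}

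\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take $\cC=\cB_{m,r}$. Always predicting zero makes at most $r$ mistakes on a row. The restriction of $\cC$ to a row consists of all vectors of weight $r$ or $r-1$. Its one-inclusion graph is bipartite with degrees $r$ and $rm$, so
\[
  \frac{rm}{m+1}\le\iso_{S_b}\le r\qquad(b\ge1).
\]
For $S_0$, predict one if and only if fewer than $r$ ones are visible in the row of the test point. This rule errs only on the $rm$ zeros of a short row. Together with the density of $G(\cC)$, this gives
\begin{equation}
  \label{eq:whole}
  \frac{rm^2}{m+1}\le\iso_{S_0}\le rm .
\end{equation}
The first property follows.

Now fix any learner. By Lemma~\ref{lem:tradeoff}, either $\alpha\ge rm^2/2$ or $\beta\ge rm/2$. In the first case some full $y$ has $M_{S_0}(y)\ge rm^2/2\ge\frac m2\iso_{S_0}$. In the second case some short $y$, with short row $S_b$, has $M_{S_b}(y)\ge rm/2\ge\frac m2\iso_{S_b}$.
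\end{proof}

\subsection{Equally hard groups}

In Theorem~\ref{thm:lb}, the whole table is about $m$ times harder than a row. We can remove this imbalance by using $m$ tables and bundling one row from each into a group. The number of groups becomes exponential, which Theorem~\ref{thm:log} will show to be necessary.

\begin{theorem}
\label{thm:equal}
For every integer $m\ge2$, there is a class on $n=m^4$ points and a family of $k=m^{2m}+m$ groups such that $\iso_S=m$ for every group $S$, and the isolated price is at least $m^2/(2m+1)$.
\end{theorem}

\begin{proof}
Take $m$ disjoint tables, and let $\cC$ be the product of $m$ copies of $\cB_{m,1}$. The groups are the $m$ tables and the $(m^2)^m$ \emph{transversals}, where a transversal is the union of one row from each table.

For a table, \eqref{eq:whole} gives $m^2/(m+1)\le\iso_S\le m$. For a transversal, always predicting zero makes at most $m$ mistakes. Its one-inclusion graph is the Cartesian product of $m$ stars with $m$ leaves each, which has density $m^2/(m+1)$. Since $m^2/(m+1)>m-1$ and $\iso_S$ is an integer, $\iso_S=m$ in both cases.

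Fix a learner and let $M=\max_{S,y}M_S(y)$. Draw $y$ uniformly from $\cC$. The tables are then independent, and each is short with probability $m/(m+1)$. Let $\alpha_t$ be the expected number of mistakes in table $t$, given that it is full. Let $\beta_t$ be the expected number of mistakes in its short row, given that it is short.

Once the labels of the other tables are fixed, the learner acts on table $t$ as a learner for $\cB_{m,1}$. Applying Lemma~\ref{lem:tradeoff} and averaging over those labels gives $\alpha_t+m\beta_t\ge m^2$. Each table is a group, so $\alpha_t\le M$, and hence $m\beta_t\ge m^2-M$.

For every $y$, a single transversal contains all the short rows of $y$. Therefore
\[
  M\ \ge\ \sum_{t=1}^m\frac{m}{m+1}\,\beta_t\ \ge\ \frac{m}{m+1}\,(m^2-M).
\]
This rearranges to $M/m\ge m^2/(2m+1)$.
\end{proof}

\subsection{Groups that need only one mistake}

In the instance of \citet{bergam2026price}, every benchmark makes at most one mistake. The isolated price remains unbounded under the same restriction. As in their proof, we use a regular graph in which the edges at each vertex all belong to one group. The difference is that each group must now recognize, from its own labels, which of its points are ambiguous. We arrange this by placing the rows on a tree and letting each row point to a child.

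\begin{theorem}
\label{thm:tree}
For every integer $m\ge2$, there is a class on $n\le2m^m$ points and a family of $k=m^{m-1}$ groups such that $\iso_S=1$ for every group $S$, and the isolated price is at least $m/2$.
\end{theorem}

\begin{proof}
A \emph{node} is a string over $[m]$ of length at most $m-1$. Each node owns a row of $m$ points, so $n=m(m^m-1)/(m-1)\le2m^m$. Call a labeling \emph{full} if each row $u$ has a single one, and let $\sigma(u)\in[m]$ be its position. The \emph{route} of a full labeling is the sequence of nodes $u_1,\dots,u_m$ in which $u_1$ is the empty string and $u_{t+1}$ is $u_t$ followed by $\sigma(u_t)$.

Let $\cC$ consist of the full labelings together with the \emph{short} labelings, which are obtained from a full labeling by zeroing one row on its route. For each node $z$ of length $m-1$, let $S_z$ be the union of the rows of the $m$ prefixes of $z$. These sets are the groups.

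Whether a node is on the route depends only on the rows of its proper prefixes. So zeroing a row of a full labeling gives a member of $\cC$ exactly when that row is on its route. Each full labeling therefore has $m$ neighbors. Each short labeling also has $m$ neighbors, one for each way of filling its zero row. Thus $G(\cC)$ has density $m/2$, and under any learner some vertex has at least $m/2$ expected mistakes on its incident edges. The corresponding points lie on one route or in one row, and hence in one group.

It remains to show that $\iso_{S_z}=1$. Write $z=z_1\cdots z_{m-1}$ and put $z_m=1$. Encode a member of $\cC|_{S_z}$ as $(a_1,\dots,a_m)$, where $a_t$ is the position of the one in the row of $z_1\cdots z_{t-1}$, and $a_t=\bot$ if that row is zero. At most one entry is $\bot$. Since only rows on the route can be zero,
\begin{equation}
  \label{eq:prefix}
  a_t=\bot\quad\Longrightarrow\quad a_s=z_s\ \text{ for all } s<t .
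\end{equation}
Every edge of $G(\cC|_{S_z})$ joins a tuple with some $a_t=\bot$ to the tuple obtained by filling that entry with a value $j\in[m]$. Charge the edge to the unfilled tuple if $j=z_t$, and to the filled tuple otherwise.

An unfilled tuple is charged once. By \eqref{eq:prefix}, a filled tuple can be charged only at the first index $t$ with $a_t\ne z_t$, so it is charged at most once. The graph has at least one edge, so $\iso_{S_z}=1$.
\end{proof}

\section{Methods for combining isolated learners}
\label{sec:ub}

We now show how little room there is to improve these constructions. Write $d_S=\iso_S$ and fix an optimal isolated learner for each group $S$. Let $E_S(y)\subseteq S$ be the set of points on which it errs under the labeling $y$. We use only two facts: $|E_S(y)|\le d_S$, and $E_S(y)$ is determined by the labels in $S$.

A \emph{schedule} is a randomized procedure that \emph{consults} groups one at a time, possibly with repetition, and stops with probability one. Consulting $A$ reveals $E_A(y)$ and \emph{covers} the points of $A$. Each decision may depend only on the schedule's own randomness and on the sets already revealed. A point is \emph{lost} if it is never covered, or if it lies in $E_A(y)$ for the first consulted group $A$ that contains it.

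\begin{lemma}
\label{lem:schedule}
For every schedule, there is a learner such that $M_S(y)$ is at most the expected number of lost points in $S$, for all $S\in\cS$ and $y\in\cC$.
\end{lemma}

\begin{proof}
Given the test point $i$, run the schedule until it selects a group $A$ containing $i$, and predict with the isolated learner for $A$. If the schedule stops first, predict zero. The groups consulted earlier do not contain $i$, so their mistake sets can be computed from the training labels. The simulation is therefore exact, and the prediction can be wrong only if $i$ is lost.
\end{proof}

Lemma~\ref{lem:schedule} is where isolation enters. For a benchmark that reads all labels, the mistake set on $A$ can depend on the hidden label even when $i\notin A$.

\subsection{Reweighting method}

Our first schedule repeatedly consults a random group, with probability exponential in the number of points that group has lost so far.

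\begin{theorem}
\label{thm:log}
If $\iso_S\le D$ for all $S\in\cS$, then some learner satisfies
\[
  M_S(y)\le 2D\log_2(2k)\qquad\text{for all $S\in\cS$ and $y\in\cC$.}
\]
\end{theorem}

So the isolated price is $O(\log k)$ whenever the values $\iso_S$ are within a constant factor of each other. Theorems~\ref{thm:equal} and~\ref{thm:tree} match this up to a factor $\log\log k$. Theorem~\ref{thm:equal} also shows that $\log k$ cannot be replaced by any power of $\log n$.

\subsection{Multi-scale method}

When the values $\iso_S$ differ widely, consulting one hard group can ruin an easy one. Our second schedule covers the groups in phases, from easy to hard. A group that loses points too quickly during a phase is likely to be consulted early, and we bound the total cost of these early consultations.

\begin{theorem}
\label{thm:ub}
Let $d=\min_{S\in\cS}\iso_S$. The isolated price of $(\cC,\cS)$ is at most
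\[
  \min\bigl\{12\sqrt k,\ 10\,(n/d)^{1/3}\bigr\}+8\log_2(2k).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:ub}. The learners are randomized. Outputting the more likely label makes them deterministic and at most doubles each $M_S(y)$, as in \citet[Appendix~C]{bergam2026price}.

\begin{corollary}
\label{cor:tight}
For $5\le k\le2^{n^{1/3}}$, the largest isolated price of an instance with $n$ points and at most $k$ groups is $\Theta(\min\{\sqrt k,n^{1/3}\})$. With no restriction on $n$, its supremum is $\Theta(\sqrt k)$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:ub}. For the lower bounds, apply Theorem~\ref{thm:lb} with $r=1$ and $m=\lfloor\min\{\sqrt{k-1},n^{1/3}\}\rfloor$, and add $n-m^3$ points that are always labeled zero.
\end{proof}

By Sauer's lemma, the logarithmic term in Theorem~\ref{thm:ub} is $O(n^{1/3})$ for every family of groups of VC dimension $O(n^{1/3}/\log n)$.

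\section{Discussion}

The polynomial penalty found by \citet{bergam2026price} persists when each group is compared with what it could learn from its own data, but with smaller exponents and for a different reason. Their linear price arises among equally hard groups, and Theorem~\ref{thm:log} shows that this requires a benchmark that reads outside labels. Against isolated learners, polynomial growth in $k$ comes from conflict between easy and hard groups. A two-level hierarchy already attains the worst case.

Two gaps remain. For equally hard groups, our bounds in terms of $k$ differ by a factor $\log\log k$. When $\log k$ is much larger than $n^{1/3}$, we know only that the worst-case isolated price lies between $\Omega(n^{1/3})$ and $O(\min\{\log k,\sqrt n\})$.

\section{AI Disclosure}

This paper, including its proofs, was produced by an AI system.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2009)]{alon2009}
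N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor.
The online set cover problem. \emph{SIAM Journal on Computing}, 39(2):361--370, 2009.

\bibitem[Ardeshir et~al.(2026)]{ardeshir2026}
N.~Ardeshir, S.~Deng, D.~Hsu, and J.~Liu.
Group-realizable multi-group learning by minimizing empirical risk. arXiv:2601.16922, 2026.

\bibitem[Bergam et~al.(2026a)]{bergam2026price}
N.~Bergam, S.~Deng, and D.~Hsu.
The price of multi-group transductive learning. arXiv:2606.04423, 2026a.

\bibitem[Bergam et~al.(2026b)]{bergam2026oig}
N.~Bergam, S.~Deng, and D.~Hsu.
A one-inclusion graph approach to multi-group learning. arXiv:2603.23208, 2026b.

\bibitem[Blum and Lykouris(2020)]{blum2020}
A.~Blum and T.~Lykouris.
Advancing subgroup fairness via sleeping experts. In \emph{ITCS}, 2020.

\bibitem[Deng and Hsu(2024)]{deng2024}
S.~Deng and D.~Hsu.
Multi-group learning for hierarchical groups. In \emph{ICML}, 2024.

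\bibitem[Dwork et~al.(2018)]{dwork2018}
C.~Dwork, N.~Immorlica, A.~T. Kalai, and M.~Leiserson.
Decoupled classifiers for group-fair and efficient machine learning. In \emph{FAT*}, 2018.

\bibitem[Freund et~al.(1997)]{freund1997}
Y.~Freund, R.~E. Schapire, Y.~Singer, and M.~K. Warmuth.
Using and combining predictors that specialize. In \emph{STOC}, 1997.

\bibitem[Gao and Qian(2026)]{gao2026}
P.~Gao and J.~Qian.
A minimax optimal leave one out bound for bounded losses. arXiv:2611.31972, 2026.

\bibitem[Globus-Harris et~al.(2022)]{globus2022}
I.~Globus-Harris, M.~Kearns, and A.~Roth.
An algorithmic framework for bias bounties. In \emph{FAccT}, 2022.

\bibitem[Haussler et~al.(1994)]{haussler1994}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115(2):248--292, 1994.

\bibitem[Littlestone and Warmuth(1994)]{littlestone1994}
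N.~Littlestone and M.~K. Warmuth.
The weighted majority algorithm. \emph{Information and Computation}, 108(2):212--261, 1994.

\bibitem[Okoroafor(2026)]{okoroafor2026}
P.~Okoroafor.
Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

\bibitem[Qian and Xu(2026)]{qian2026}
J.~Qian and J.~Xu.
Multiplicative oracle inequalities for transductive learning via level-set aggregation. arXiv:2603.02043, 2026.

\bibitem[Rothblum and Yona(2021)]{rothblum2021}
G.~N. Rothblum and G.~Yona.
Multi-group agnostic PAC learnability. In \emph{ICML}, 2021.

\bibitem[Tosh and Hsu(2022)]{tosh2022}
C.~Tosh and D.~Hsu.
Simple and near-optimal algorithms for hidden stratification and multi-group learning. In \emph{ICML}, 2022.

\end{thebibliography}

\appendix

\section{Additional related work}

The multi-group transductive model first appeared in the preprint of \citet{bergam2026oig}. The simultaneous orientation guarantee stated there is contradicted by the later lower bound of \citet{bergam2026price}, and we do not use it. The later paper uses the graph $G(\cC|_S)$ to bound $\opt_S$ by a VC dimension, but does not take it as a benchmark. To our knowledge, the best previous upper bound on the isolated price was the bound $\min\{k,2\sqrt n\}$ inherited from that paper, and no super-constant lower bound had been published.

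Hierarchical groups were studied in the statistical setting by \citet{deng2024}. Leave-one-out guarantees against a class of fixed predictors, without groups, are given by \citet{qian2026} and \citet{gao2026}. The predictors we combine are themselves functions of the labels.

Our schedules use multiplicative weights \citep{littlestone1994} in the manner of specialist algorithms \citep{freund1997,blum2020}. Those algorithms need the prediction of every group containing the current point. Here, such predictions may depend on the hidden label, so we reveal one group at a time and account for unrevealed mistakes only in the potential function. A run of a schedule is a decision list of groups, a form of predictor also used by \citet{tosh2022} and \citet{globus2022}. The early consultations in Lemma~\ref{lem:phase} resemble the purchase of sets in online set cover \citep{alon2009}.

\section{Proofs for Section~\ref{sec:ub}}
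\label{app:ub}

Fix $y\in\cC$ and write $E_S=E_S(y)$. Let $U$ denote the current set of uncovered points. Consulting $A$ loses the points of $E_A\cap U$ and replaces $U$ by $U\setminus A$. By Lemma~\ref{lem:schedule}, it suffices to bound the expected number of lost points in each group.

\subsection{Reweighting method}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $L_S$ be the number of points of $S$ lost so far, and put $w_S=(3/2)^{L_S/D}$. Call $S$ \emph{active} if it meets $U$. While active groups remain, the schedule consults an active group $A$ chosen with probability $w_A/W$, where $W$ is the total weight of the active groups. It stops within $k$ steps, having covered every group.

For the analysis, define
\[
  R_S=|E_S\cap U|,\qquad x_{A,S}=|E_A\cap S\cap U|,\qquad \Phi=\sum_{S\in\cS}w_S\,(D+R_S).
\]
Initially $\Phi\le2kD$. Consulting $A$ increases $L_S$ by $x_{A,S}$ and decreases $R_S$ by $x_{S,A}$. Both numbers lie in $[0,D]$, and both vanish if $S$ is inactive. Since $(3/2)^s\le1+s/2$ for $s\in[0,1]$, the term of $S$ in $\Phi$ becomes at most
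\[
  w_S\Bigl(1+\frac{x_{A,S}}{2D}\Bigr)(D+R_S-x_{S,A})\ \le\ w_S\,(D+R_S-x_{S,A}+x_{A,S}),
\]
where we used $0\le D+R_S-x_{S,A}\le2D$. The conditional expected change in $\Phi$ is therefore at most
\[
  \frac1W\sum_{A,S\text{ active}}w_Aw_S\,(x_{A,S}-x_{S,A})=0 .
\]
So at termination $\E[w_S]\le\E[\Phi]/D\le2k$ for every $S$. Jensen's inequality gives
\[
  \E[L_S]\le D\log_{3/2}(2k)\le2D\log_2(2k).\qedhere
\]
\end{proof}

\subsection{Multi-scale method}

We first state the guarantee for one phase, then derive the theorem, and finally prove the guarantee.

\begin{lemma}
\label{lem:phase}
Let $\cA\subseteq\cS$ consist of $K\ge1$ groups, each with $d_A\le D$, and let $\tau>0$. Starting from any set of uncovered points, there is a schedule that consults every member of $\cA$ and satisfies the following. For every $y\in\cC$ and $S\in\cS$, the expected number of points of $S$ lost in its consultations is at most
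\[
  2\tau d_S+\frac{4KD}{\tau}+2D\log_2(2k).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Fix $\theta\ge0$. Go through the groups in non-decreasing order of $d_S$, and \emph{select} $S$ if more than $\theta d_S$ of its points lie outside the previously selected groups. This step uses no labels. The number $N$ of selected groups satisfies $N\le k$, and also $N\le n/(\theta d)$ if $\theta>0$. For every $S$, all but at most $\theta d_S$ of its points lie in selected groups $A$ with $d_A\le d_S$.

Define the \emph{level} of $S$ to be $\lceil\log_2d_S\rceil$, and let $K_a$ be the number of selected groups of level $a$. For $a=0,1,\dots$ in turn, skipping levels with $K_a=0$, run the schedule of Lemma~\ref{lem:phase} on the selected groups of level $a$. Use $D=2^a$, $\tau=3K_a/\sqrt N$, and fresh randomness.

Let $S$ have level $\ell$. After the phases $a\le\ell$, at most $\theta d_S$ of its points are uncovered, and we count all of these as lost. Since $\sum_aK_a=N$ and $\sum_{a\le\ell}2^a<4d_S$, the expected number of lost points in $S$ is at most
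\[
  \theta d_S+\sum_{\substack{a\le\ell\\K_a\ge1}}\Bigl(\frac{6K_a}{\sqrt N}\,d_S+\frac43\sqrt N\,2^a+2^{a+1}\log_2(2k)\Bigr)
  \ \le\ \bigl(\theta+12\sqrt N+8\log_2(2k)\bigr)\,d_S .
\]
For $\theta=0$ we have $\theta+12\sqrt N\le12\sqrt k$. For $\theta=4(n/d)^{1/3}$ we have $N\le(n/d)^{2/3}/4$, so $\theta+12\sqrt N\le10(n/d)^{1/3}$. Use the better of the two choices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Put $b_S=\tau d_S/(KD)$, and let $\cW=\{S\in\cS:b_S\le1\}$.

\emph{The schedule.}
Give each $S\in\cW$ the initial weight $w_S=1/k$, and write $W=1+\sum_{S\in\cW}w_S$. Until $K$ draws have been made, repeatedly take one of the following steps.
\begin{itemize}
  \item With probability $1/W$, make a \emph{draw}: consult a uniformly random $A\in\cA$. For each $S\in\cW$, multiply $w_S$ by $2^{x_S/D-b_S}$, where $x_S\in[0,D]$ is the number of points of $S$ lost in this consultation.
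  \item With probability $w_S/W$, for each $S\in\cW$, \emph{rescue} $S$: consult $S$ and leave all weights unchanged.
\end{itemize}
After the $K$-th draw, make a \emph{sweep}: consult all members of $\cA$ in a fixed order. The weights depend only on revealed sets. Also $W\le1+2^K$ at all times, so the procedure stops with probability one. It is therefore a schedule.

\emph{The potential.}
Define
\[
  R=\sum_{A\in\cA}|E_A\cap U|,\qquad
  R_S=\sum_{A\in\cA}|E_A\cap S\cap U|,\qquad
  \Psi=\frac{R}{KD}+\sum_{S\in\cW}w_S .
\]
The quantities $R$ and $R_S$ never increase, and initially $\Psi\le2$. A rescue of $S$ decreases $R$ by exactly $R_S$. In a draw, $x_S$ has conditional mean $R_S/K$. For $s,b\in[0,1]$, convexity gives
\[
  2^{s-b}\le(1+s)(1-b/2)\le1+s-b/2 .
\]
So the conditional expected change in $\Psi$ in one step is at most
\[
  \frac1W\sum_{S\in\cW}w_S\Bigl(\frac{R_S}{KD}-\frac{b_S}2\Bigr)-\sum_{S\in\cW}\frac{w_S}{W}\cdot\frac{R_S}{KD}
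  \ =\ -\frac12\sum_{S\in\cW}\frac{w_S}W\,b_S .
\]
Let $B$ be the sum of $b_S$ over all rescues so far, counted with repetition. The last sum above is the conditional expected increase in $B$. Hence $\Psi+B/2$, stopped at the $K$-th draw, is a non-negative supermartingale. By Fatou's lemma, its value just before the sweep satisfies
\begin{equation}
  \label{eq:super}
  \E[\Psi+B/2]\le2 .
\end{equation}

\emph{Points lost in rescues.}
A rescue of $S'$ loses at most $d_{S'}=KDb_{S'}/\tau$ points. By \eqref{eq:super}, all rescues together lose at most $4KD/\tau$ points in expectation.

\emph{Points lost in draws and in the sweep.}
These points all lie in $\bigcup_{A\in\cA}E_A$, so there are at most $KD$ of them. If $S\notin\cW$, then $KD<\tau d_S$, and the claimed bound for $S$ follows.

Suppose then that $S\in\cW$, and let $X_S$ be the number of points of $S$ lost in draws. The final weight of $S$ is $2^{X_S/D-Kb_S}/k$, which has expectation at most $2$ by \eqref{eq:super}. Jensen's inequality gives
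\[
  \E[X_S]\le KDb_S+D\log_2(2k)=\tau d_S+D\log_2(2k).
\]
Let $R_S^{(j)}$ be the value of $R_S$ just before the $j$-th draw, and $R_S^{\mathrm{end}}$ its value just before the sweep. The sweep loses at most $R_S^{\mathrm{end}}$ points of $S$. Each drawn group is uniform in $\cA$ given the past, and $R_S$ never increases, so
\[
  \E[R_S^{\mathrm{end}}]\ \le\ \sum_{j=1}^K\frac{\E[R_S^{(j)}]}{K}\ =\ \E[X_S].
\]
The draws and the sweep thus lose at most $2\tau d_S+2D\log_2(2k)$ points of $S$ in expectation. Adding the bound for rescues completes the proof.
\end{proof}

\end{document}
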